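\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}[section]
\def\EE{\mathbb{E}} \def\PP{\mathbb{P}} \def\RR{\mathbb{R}}
\def\LO{{\rm LO}} \def\OO{{\rm OO}} \def\hOO{\widehat{\rm OO}}
\def\cD{\mathcal{D}} \def\cC{\mathcal{C}} \def\cF{\mathcal{F}}
\def\cR{\mathcal{R}} \def\cL{\mathcal{L}}
\def\bbeta{\bm{\beta}} \def\hb{\widehat{\bm{\beta}}} \def\bth{\bm{\theta}}
\def\bxi{\bm{\xi}} \def\bTheta{\bm{\Theta}} \def\bSigma{\bm{\Sigma}} \def\bPi{\bm{\Pi}}
\def\bc{\mathbf{c}} \def\be{\mathbf{e}} \def\bg{\mathbf{g}} \def\bu{\mathbf{u}}
\def\bv{\mathbf{v}} \def\bw{\mathbf{w}} \def\bx{\mathbf{x}} \def\by{\mathbf{y}}
\def\bz{\mathbf{z}} \def\bA{\mathbf{A}} \def\bB{\mathbf{B}} \def\bI{\mathbf{I}}
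\def\bM{\mathbf{M}} \def\bS{\mathbf{S}} \def\bW{\mathbf{W}} \def\bX{\mathbf{X}}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator*{\argmax}{argmax}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\cov}{cov}
\DeclareMathOperator{\tr}{tr}

\title{The Cost of Removing the Ridge Term: Worst-case Lower Bounds for Leave-one-out Cross Validation and Other Risk Estimates in High Dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Zou, Auddy, Rahnama Rad and Maleki proved that leave-one-out cross validation (LO) estimates the risk of a convex regularized estimator with mean squared error $O(1/n)$. They assume Gaussian features, a fixed ratio $n/p$, and a ridge term $\mu\|\bbeta\|^2$ with fixed $\mu>0$. We show that the ridge term cannot be removed. For $0\le\mu\le1$, the worst-case mean squared error of LO, over differentiable convex losses of polynomial growth and convex constraint sets of radius $O(\sqrt p)$, has exact order $1/(1+n\mu)$. For small $\mu$, every risk estimate has worst-case mean squared error at least of order $1/\sqrt{n(1+n\mu)}$. Both lower bounds use a linear loss and specially constructed polytopes. They also hold for a non-negative loss, with $\mu$ multiplied by a factor of order $\log n$.

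For $\mu=0$ and $n/p<1$, we construct a least squares solution in the Gaussian linear model whose risk has no uniformly consistent estimate. Only the feature covariance is unknown in this example, and it lies within any prescribed relative distance of the isotropic one. In contrast, if the covariance is known, the signal is bounded and the noise level is bounded above and below, the risk of every bounded linear predictor can be estimated consistently.
\end{abstract}

\section{Introduction}

\subsection{Main goal}
The accuracy of LO in high dimensions is known in great generality. In \cite{ZARM} the penalty need not be differentiable, the loss need not have curvature, and the parameter may be confined to any closed convex set. All the curvature that the proof needs comes from a ridge term. Since many estimators have no such term, it is natural to ask whether it is only a convenience.

We show that it is necessary, both for LO and for any method that might replace LO. Our examples keep the Gaussian design and the finite signal-to-noise ratio of \cite{ZARM}. The fitted models have bounded risk, so the failures are unrelated to the divergence of least squares at $n=p$.

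\subsection{Problem statement and related work}
The data $\cD=\{(y_i,\bx_i)\}_{i=1}^n$ are i.i.d., with $\bx_i\in\RR^p$, and the law of $y_i$ given $\bx_i$ depends only on $\bx_i^\top\bbeta^*$. We study
\begin{equation}\label{eq:erm}
\hb\in\argmin_{\bbeta\in\bTheta}\ \sum_{i=1}^n\ell(y_i,\bx_i^\top\bbeta)+r_0(\bbeta)+\mu\|\bbeta\|^2 .
\end{equation}
Our $\mu$ is the product $\lambda\eta$ of \cite{ZARM}. Let $\hb_{/i}$ be the fit without observation $i$, and let $(y_0,\bx_0)$ be a fresh observation. For an error function $\phi$, put
\[
\OO=\EE[\phi(y_0,\bx_0^\top\hb)\mid\cD],\qquad
\LO=\frac1n\sum_{i=1}^n\phi(y_i,\bx_i^\top\hb_{/i}).
\]
A \emph{risk estimate} $\hOO$ is any measurable function of $\cD$. It may be designed with full knowledge of the rule $\hb$, and its computational cost is unrestricted.

The bound $\EE(\LO-\OO)^2=O(1/n)$ was proved for twice differentiable penalties in \cite{RZM}, and for Lipschitz convex penalties and convex constraints in \cite{ZARM}. Bellec \cite{Bellec} recently analyzed approximate LO for general convex penalties, also under a fixed amount of strong convexity. Particular estimators can do without it. For example, \cite{Lasso} proves convergence of LO for the LASSO in a Gaussian model.

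The closest negative results are of three kinds.
\begin{enumerate}
\item Pintelas \cite{Pintelas} computes the variance of $K$-fold cross validation in the proportional regime. For absolute and quantile losses, with $n\to\infty$ first, the variance inflation grows like $K^{1/3}$, and a ridge term caps it at the order of the inverse ridge parameter. For LO without a penalty he conjectures an error of order $n^{-1/3}$, which would still be consistent.
\item Outside the class \eqref{eq:erm}, parity rules make LO inconsistent \cite{Pintelas}, and the majority rule keeps cross validation with many folds from attaining the rate $1/n$ \cite{NUW}.
\item Luo and Barber \cite{LB} prove limits for distribution-free procedures that treat the algorithm as a black box. Elder \cite{Elder} uses error-correcting codes to build discrete learning problems whose posterior remains very uncertain in one direction. We borrow that idea.
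\end{enumerate}
To our knowledge, LO has not previously been shown to be inconsistent for a convex problem with a unique solution, Gaussian features and bounded risk. We also know of no earlier result that rules out every consistent estimate of $\OO$ in a noisy, well-conditioned Gaussian linear model with $n/p$ fixed.

\subsection{Notations}
The matrix $\bX$ has rows $\bx_i^\top$, and $\by=(y_1,\dots,y_n)^\top$. We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm, and $\|U\|_{L^2}=(\EE U^2)^{1/2}$. As in \cite{ZARM}, $\ell_i(\bbeta)=\ell(y_i,\bx_i^\top\bbeta)$, $\phi_i(\bbeta)=\phi(y_i,\bx_i^\top\bbeta)$, and a dot is a derivative in the second argument. Positive constants $c,C$ may change between lines and never depend on $n$ or $\mu$. We read $1/0$ as $\infty$.

\subsection{Organization of the paper}
Section \ref{sec:main} states the assumptions and results. Section \ref{sec:proofs} introduces two constructions and uses them to prove the three theorems. Section \ref{sec:concl} lists open questions. The Appendix contains the remaining proofs.

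\section{Main results}\label{sec:main}

\subsection{Assumptions}
\begin{enumerate}
\item[B1] $\bTheta$ is closed and convex, and $\bbeta^*\in\bTheta\subset\{\|\bbeta\|\le R\sqrt p\}$.
\item[B2] $n\ge3$ and $n/p=\gamma_0\in(0,\infty)$.
\item[B3] $\bx_i\sim N(0,\bSigma)$ with $\frac12\bI\preceq p\bSigma\preceq2\bI$.
\item[B4] $r_0$ is non-negative, convex and Lipschitz, and $0\le\mu\le1$.
\item[B5] $\ell$ and $\phi$ are convex and continuously differentiable in $z$, and $\phi\ge0$. Each of $|\ell|,|\dot\ell|,|\phi|,|\dot\phi|$ is at most $C(1+|y|^s+|z|^s)$, and each moment of $y_i$ is bounded uniformly in $n$.
\end{enumerate}
If a minimizer is not unique, it is chosen by a measurable function of the corresponding training set.

\subsection{Discussion of assumptions}
Apart from the numerical constants in B3, these differ from A1--A5 of \cite{ZARM} in three ways. First, $\mu$ may depend on $n$ or vanish. Second, $\bTheta$ is bounded at the natural scale $\sqrt p$. This keeps $\OO$ bounded as $\mu\to0$, and makes a lower bound harder to obtain. Third, $\ell$ may be negative. This admits the linear loss $\ell(y,z)=-yz$, for which \eqref{eq:erm} with $r_0=0$ and $\mu=0$ is the estimator of Plan and Vershynin \cite{PV}. Corollary \ref{cor:nonneg} restores non-negativity at a logarithmic cost.

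\subsection{Main theorems}
The first theorem gives the exact dependence of the worst-case error of LO on the ridge term.

\begin{theorem}\label{thm:lo}
(a) Under B1--B5, there is $C$, depending only on the constants in these assumptions, such that
\[
\EE(\LO-\OO)^2\le\frac{C}{1+n\mu}.
\]
(b) For each $\gamma_0$ there are $c>0$ and $n_0$ with the following property. For all $n\ge n_0$ and $\mu\in[0,1]$, some problem satisfying B1--B5 with $R=1$ has almost surely unique minimizers and
\[
\EE(\LO-\OO)^2\ge\frac{c}{1+n\mu}.
\]
In this problem $p\bSigma=\bI$, the labels $y_i\in\{\pm1\}$ follow the logistic model with $\|\bbeta^*\|=\sqrt p/2$, $\bTheta$ is a polytope, $r_0=0$, $\ell(y,z)=-yz$ and $\phi(y,z)=(y-z)^2$.
\end{theorem}

\begin{remark}
Thus LO is uniformly consistent over this class if and only if $n\mu\to\infty$. The failure also holds in probability, by the Paley--Zygmund inequality, because the proof shows $\EE(\LO-\OO)^4\le C$. On a bounded set, the argument of \cite{ZARM} gives $O(1/(n\mu^2))$, which requires $\mu\gg n^{-1/2}$.
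\end{remark}

In all remaining statements $\phi(y,z)=(y-z)^2$. The second theorem shows that no replacement for LO keeps the rate $1/n$ as $\mu\to0$.

\begin{theorem}\label{thm:all}
Let $\ell(y,z)=-yz$ and $r_0=0$. For each $\gamma_0$ there are $c,\mu_0>0$ and $n_0$ with the following property. For all $n\ge n_0$ and $\mu\in[0,\mu_0]$, there are a polytope $\bTheta$ and a finite family $\mathcal P$ of Gaussian linear models, satisfying B1--B5 with $R=1$, such that $\hb$ is almost surely unique and
\[
\inf_{\hOO}\ \max_{P\in\mathcal P}\ \EE_P(\hOO-\OO)^2\ge\frac{c}{\sqrt{n(1+n\mu)}} .
\]
The models differ in $\bbeta^*$ and $\bSigma$. They share one positive signal-to-noise ratio, which depends only on $\gamma_0$.
\end{theorem}

\begin{corollary}\label{cor:nonneg}
(a) Let $\psi(t)=\frac32-t$ for $t\le1$ and $\psi(t)=\frac12(2-t)_+^2$ for $t>1$. Put $T=C_0\log n$ for a suitable $C_0=C_0(\gamma_0)$. The lower bounds of Theorems \ref{thm:lo}(b) and \ref{thm:all} hold for the non-negative loss $\psi(yz/T)$, with $T\mu$ in place of $\mu$ in both the ranges and the bounds.

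(b) Let $p\bSigma=\bI$ and $y_i=\bx_i^\top\bbeta^*+2\varepsilon_i$, where the $\varepsilon_i$ are independent random signs. Let $\ell$ be the Huber loss with threshold $1$, and let $r_0=0$ and $\mu=0$. For all large $n$ there are $\bbeta^*$ of norm $\sqrt p/2$ and a polytope satisfying B1 with $R=1$ such that $\EE(\LO-\OO)^2\ge c(\gamma_0)/\log n$.

Both parts hold however ties are broken.
\end{corollary}

\begin{remark}
For $\mu>0$, the problems in part (a) satisfy A1--A5 of \cite{ZARM}. Taking $n\asymp1/\mu$ shows that the constant in their Theorem 2.1 must be at least $c/(\mu\log(1/\mu))$ for small $\mu$. Part (b) shows that at $\mu=0$ no polynomial rate holds, even for one fixed classical loss and one fixed noise law.
\end{remark}

The ridge term also makes the minimizer unique. The third theorem shows that, without uniqueness, risk estimation can be impossible even for the squared loss.

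\begin{theorem}\label{thm:imposs}
For each $\gamma_0$ there are $c,\epsilon_0,R>0$ with the following property. Let $\epsilon\in(0,\epsilon_0]$ and $n\ge n_0(\gamma_0,\epsilon)$. Let $\bx_i\sim N(0,\bSigma)$ and $y_i\mid\bx_i\sim N(\bx_i^\top\bbeta^*,1)$, where $\bbeta^*$ is any known vector with $\|\bbeta^*\|\le\sqrt p$. Then there is a measurable rule $\hb(\cD)$ with $\|\hb\|\le R\sqrt p$ such that
\[
\inf_{\hOO}\ \sup_{\bSigma:\ \|p\bSigma-\bI\|\le\epsilon}\ \EE_{\bSigma}(\hOO-\OO)^2\ge c\,\epsilon^2 .
\]
If $\gamma_0<1$, the rule can be chosen so that $\hb$ always minimizes $\|\by-\bX\bbeta\|^2$ over the ball of radius $R\sqrt p$. It is then a solution of \eqref{eq:erm} with the squared loss, $r_0=0$ and $\mu=0$.
\end{theorem}

\begin{remark}
The order $\epsilon^2$ is exact. The estimate $1+\|\hb-\bbeta^*\|^2/p$ simply assumes $p\bSigma=\bI$, and its error is at most $(R+1)^2\epsilon$. So, in the worst case, studying the covariance of the data gains only a constant factor. The solution $\hb$ is specially selected and is not, in general, the one of minimum norm.
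\end{remark}

The obstruction in Theorem \ref{thm:imposs} is the unknown covariance. An unknown regression vector and noise level do not prevent consistency.

\begin{proposition}\label{prop:known}
Let $\bx_i\sim N(0,\bSigma)$ with $\bSigma\succ0$ known, and let $y_i\mid\bx_i\sim N(\bx_i^\top\bbeta^*,\sigma^2)$. Suppose that the unknown parameters satisfy $\|\bSigma^{1/2}\bbeta^*\|\le R$ and $1/R\le\sigma\le R$. For all $n,p$ and every measurable rule with $\|\bSigma^{1/2}\hb\|\le R$, there exists a risk estimate with
\[
\sup_{\bbeta^*,\sigma}\EE(\hOO-\OO)^2\le C(R)\,n^{-1/4}.
\]
\end{proposition}

\section{Proofs}\label{sec:proofs}

\subsection{Main challenges and techniques}

\begin{enumerate}
\item \emph{Polytopes of codewords.} For Theorem \ref{thm:lo}(b) we need a convex problem whose solution jumps when one observation is deleted. We use polytopes with exponentially many well-separated vertices. The guiding example is the sensitivity of the maximizer in Derrida's random energy model \cite{Derrida}; see \cite{Chatterjee} for the use of hypercontractivity in such problems.

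Let $K\subset\RR^k$ be the convex hull of a finite set $\cC$ of unit vectors. For $\tau\ge0$, put
\[
\bu_\tau(\bg)=\argmax_{\bu\in K}\ \{\bg^\top\bu-\tau\|\bu\|^2\}.
\]
The maximizer is unique for almost every $\bg$. For $\bc\in\cC$,
\begin{equation}\label{eq:vertex}
\bg^\top(\bc-\bc')>4\tau\ \text{ for all }\bc'\in\cC\setminus\{\bc\}
\quad\Longrightarrow\quad \bu_\tau(\bg)=\bc .
\end{equation}
Indeed, the objective is concave, and its derivative at $\bc$ towards $\bc'$ is $-\bg^\top(\bc-\bc')+2\tau(1-\bc^\top\bc')<0$.

Instability alone does not make LO inaccurate, since the errors of the $n$ fits could cancel. The next lemma rules this out, using the fact that $\bu_\tau$ is a gradient.

\begin{lemma}\label{lem:poly}
Let $32\le k\le10^{-4}(n-1)$ and $0\le\tau\le1/(400\sqrt k)$. Let $\bxi_1,\dots,\bxi_n$ be i.i.d.\ $N(0,\bI_k)$, and put $\bg_i=(n-1)^{-1/2}\sum_{l\ne i}\bxi_l$. There is a set $\cC$ of unit vectors for which
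\[
\EE\Big(\frac1n\sum_{i=1}^n\bxi_i^\top\bu_\tau(\bg_i)\Big)^2\ge\frac{k}{128\,n}.
\]
\end{lemma}

\item \emph{Lists with decoys.} To defeat every risk estimate, we hide part of the parameter in a list. A \emph{list with $M$ decoys} is formed by inserting a true word $\bw$ at a uniformly random position among $M$ independent draws from a reference law $Q$. The lists are public and the true positions are unknown. The next lemma lets us choose $M$ so that the posterior probability of the true position is bounded away from $0$ and $1$.

\begin{lemma}\label{lem:decoy}
Let $P\ll Q$ be probability measures, let $L=dP/dQ$, and let $t$ be a median of $L$ under $P$. Then $t\ge1/2$. If $M\ge32t$ and $\bc_1,\dots,\bc_M$ are i.i.d.\ from $Q$, then
\[
\PP\Big(\frac M4\le\sum_{l=1}^M L(\bc_l)\le4M\Big)\ge\frac14 .
\]
\end{lemma}

Write $\cF$ for the $\sigma$-field generated by the data and the lists. Once the lists are fixed, the positions define a prior on finitely many models, and
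\begin{equation}\label{eq:bayes}
\EE[(\hOO-\OO)^2\mid\text{lists}]\ge\EE[\var(\OO\mid\cF)\mid\text{lists}].
\end{equation}
To bound such variances we use an elementary fact. If $U=\alpha$ with probability $\pi$, and otherwise $U$ lies on one side of $\alpha$ at distance at least $d$, then
\begin{equation}\label{eq:twopoint}
\var(U)\ge\pi(1-\pi)d^2 .
\end{equation}

Gaussian noise creates a difficulty that is absent from the noiseless models of \cite{Elder}. In dimension $k$, the log-likelihood of the true word fluctuates on the scale $\sqrt k$; this is the channel dispersion of \cite{PPV}. A single list is therefore ambiguous only with probability of order $k^{-1/2}$. That suffices for Theorem \ref{thm:all}. For Theorem \ref{thm:imposs} we hide order $n$ words in the covariance matrix, in lists of all dyadic sizes, so that some list is ambiguous with constant probability. Under an independent prior these words would interact through the determinant in the Gaussian likelihood. We choose a prior that cancels the determinant, so that the posterior factorizes exactly, as in a product of experts \cite{Hinton}.
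\end{enumerate}

\subsection{Proof of Theorem \ref{thm:lo}}\label{sec:pf1}

\paragraph{Part (a).} This part does not use $\bbeta^*\in\bTheta$. For fixed $\bbeta,\bbeta'\in\bTheta$, the growth conditions and the Cauchy--Schwarz inequality give
\begin{equation}\label{eq:lip}
\EE\phi_0(\bbeta)^4\le C,\qquad
\EE\big(\phi_0(\bbeta)-\phi_0(\bbeta')\big)^2\le C\|\bbeta-\bbeta'\|^2/p .
\end{equation}
Hence $\EE(\LO-\OO)^4\le C$, which settles the case $n\mu\le1$.

Now let $\mu>0$. Each objective exceeds its minimum over $\bTheta$ by at least $\mu$ times the squared distance to its minimizer. Adding these inequalities for $\hb$ and $\hb_{/1}$, as in \cite{BE}, gives
\[
2\mu\|\hb-\hb_{/1}\|^2\le\ell_1(\hb_{/1})-\ell_1(\hb)
\le|\dot\ell_1(\hb_{/1})|\,\big(|\bx_1^\top\hb_{/1}|+|\bx_1^\top\hb|\big).
\]
By independence, $\dot\ell_1(\hb_{/1})$ and $\bx_1^\top\hb_{/1}$ have bounded second moments. By exchangeability,
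\[
\EE(\bx_1^\top\hb)^2=\EE\|\bX\hb\|^2/n\le R^2\gamma_0^{-1}\EE\|\bX\|^2\le C .
\]
Therefore $\EE\|\hb-\hb_{/1}\|^2\le C/\mu$. In the same way $\EE\|\hb_{/1}-\hb_{/12}\|^2\le C/\mu$, where $\hb_{/12}$ omits observations $1$ and $2$.

We finish with the decomposition of \cite{RZM,ZARM}. Put $\cR(\bbeta)=\EE\phi_0(\bbeta)$ and $f_i=\phi_i-\cR$. Then
\[
\LO-\OO=\frac1n\sum_if_i(\hb_{/i})+\frac1n\sum_i\big(\cR(\hb_{/i})-\cR(\hb)\big).
\]
By \eqref{eq:lip}, the second average has second moment at most $C/(n\mu)$. For the first average, the diagonal terms contribute $O(1/n)$. The other terms satisfy the covariance identity of \cite{KLVV},
\[
\EE f_1(\hb_{/1})f_2(\hb_{/2})
=\EE\big[f_1(\hb_{/1})-f_1(\hb_{/12})\big]\big[f_2(\hb_{/2})-f_2(\hb_{/12})\big].
\]
It holds because each added product vanishes on integrating out observation $1$ or observation $2$. By Cauchy--Schwarz and \eqref{eq:lip}, the right side is at most $C/(n\mu)$. Since $\mu\le1$, part (a) follows.

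\paragraph{Part (b).} We choose first $\delta$ and then $\rho\le1/2$ small, both depending only on $\gamma_0$. Put
\[
\nu=\rho\mu,\qquad k=\lfloor\delta\min\{n,1/\nu\}\rfloor,\qquad
m=\lfloor p/(2k)\rfloor,\qquad \tau=\frac{\nu p}{\sqrt{m(n-1)}} .
\]
If $\rho\le\delta/32$ and $n$ is large, then $k\ge32$. For small $\delta$ we have $k\le10^{-4}(n-1)$ and $m\ge p/(4k)$. Hence
\[
\tau\le\nu\sqrt{8k/\gamma_0}\le\delta\sqrt{8/(\gamma_0k)}\le1/(400\sqrt k).
\]
Let $K$ be the polytope of Lemma \ref{lem:poly}. Let $\bbeta^*$ have norm $\sqrt p/2$ and vanish on the first $mk$ coordinates, and set
\[
\bTheta=\big\{\bbeta^*+\rho\sqrt p\,(\bv,\mathbf 0):\ \bv\in m^{-1/2}K^m\big\}.
\]
The set $\cC$ constructed in the proof of Lemma \ref{lem:poly} is symmetric about the origin. So $\bbeta^*\in\bTheta$, and B1 holds with $R=1$.

Let $\bxi_i$ consist of the first $mk$ coordinates of $y_i\sqrt p\,\bx_i$, and let $\zeta_i=y_i\bx_i^\top\bbeta^*$. The $\bxi_i$ are i.i.d.\ standard Gaussian and independent of the $\zeta_i$. Up to an additive constant, the objective is
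\[
\rho\Big(-\sum_i\bxi_i^\top\bv+\nu p\|\bv\|^2\Big).
\]
Denote its minimizer by $\widehat\bv$, and the minimizer without observation $i$ by $\widehat\bv_{/i}$. The problem separates into $m$ blocks of length $k$. Block $j$ of $\widehat\bv_{/i}$ is $m^{-1/2}\bu_\tau(\bg_{ij})$, where $\bg_{ij}$ is block $j$ of $(n-1)^{-1/2}\sum_{l\ne i}\bxi_l$. Define
\[
U=\frac1n\sum_i\bxi_i^\top\widehat\bv_{/i},\qquad
V=\frac1n\sum_i(\bxi_i^\top\widehat\bv_{/i})^2-\|\widehat\bv\|^2 .
\]
Since $\phi_i(\hb_{/i})=(1-\zeta_i-\rho\,\bxi_i^\top\widehat\bv_{/i})^2$ and $\OO=\EE(1-\zeta_1)^2+\rho^2\|\widehat\bv\|^2$,
\[
\EE[\LO-\OO\mid\bxi_1,\dots,\bxi_n]=-2\rho(1-\EE\zeta_1)U+\rho^2V .
\]
As $|\EE\zeta_1|\le1/2$, it follows that $\|\LO-\OO\|_{L^2}\ge\rho\|U\|_{L^2}-\rho^2\|V\|_{L^2}$.

The blocks contribute independent terms of mean zero to $U$. So Lemma \ref{lem:poly} gives $\EE U^2\ge k/(128n)$. The variable $V$ is $\LO-\OO$ for the problem with constraint set $\sqrt{p/m}\,K^m\times\{\mathbf 0\}$, linear loss, ridge parameter $\nu$ and error function $z^2$. By part (a),
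\[
\EE V^2\le C/(1+n\nu)\le C'k/n,
\]
where $C'$ does not depend on $\rho$. Taking $\rho$ small gives $\EE(\LO-\OO)^2\ge ck/n\ge c'/(1+n\mu)$. \qed

\subsection{Proof of Theorem \ref{thm:all}}\label{sec:pf2}

\paragraph{The models.} Put
\[
b=\min\Big\{\frac14,\frac1{8\sqrt{\gamma_0}}\Big\},\qquad \rho=\frac b{1+b^2},\qquad
k=\lfloor\min\{p,1/\mu\}\rfloor,\qquad m=\lfloor p/k\rfloor .
\]
Then $p/2\le mk\le p$. By choosing $\mu_0$ and $n_0$ we may assume that $k$ exceeds any given constant. Let $Q$ be uniform on $\{\pm k^{-1/2}\}^k$, and draw $\bw_1,\dots,\bw_m$ independently from $Q$. Set $\bth=b\,m^{-1/2}(\bw_1,\dots,\bw_m,\mathbf 0)\in\RR^p$, and generate
\[
y_i\sim N(0,1),\qquad \sqrt p\,\bx_i=y_i\bth+\bz_i,\qquad \bz_i\sim N(0,\bI),
\]
with all $y_i,\bz_i$ independent. Given $\bth$, this is a Gaussian linear model with $p\bSigma=\bI+\bth\bth^\top$, $\bbeta^*=\sqrt p\,\bth/(1+b^2)$ and signal-to-noise ratio $b^2$.

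Let $\bg=\sqrt p\,\bX^\top\by/\|\by\|$, let $\bg_j$ be its $j$th block of length $k$, and put $\omega=b\|\by\|/\sqrt{mk}$. Given $\by$ and $\bth$, we have $\bg_j\sim N(\omega\sqrt k\,\bw_j,\bI_k)$. Since $\|\bth\|=b$, the likelihood is proportional to $\exp(\|\by\|\,\bg^\top\bth)$. So, given $\cD$, the $\bw_j$ are independent, with densities
\[
L_j(\bc)=\exp(\omega\sqrt k\,\bg_j^\top\bc)\Big/\prod_{l=1}^k\cosh(\omega g_{jl})
\]
with respect to $Q$. Let $t_j$ be the smallest median of $L_j(\bw_j)$ given $\cD$.

\begin{lemma}\label{lem:window}
For $k\ge k_0(\gamma_0)$ there is a deterministic integer $M\le e^{k/16}$ such that
\[
\PP\big(8M\le L_j(\bw_j)<16M,\ M\ge32t_j\big)\ge c/\sqrt k .
\]
\end{lemma}

Place each $\bw_j$ in its own list with $M$ decoys, and let $K_j$ be the convex hull of that list. Take
\[
\bTheta=\rho\sqrt{p/m}\ (K_1\times\dots\times K_m)\times\{\mathbf 0\}.
\]
This set contains $\bbeta^*$ for every choice of true positions. Given $\cF$, the positions are independent, and a position in list $j$ holding the word $\bc$ has probability proportional to $L_j(\bc)$.

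\paragraph{One block.} Write $\hb=\rho\sqrt{p/m}\,(\widehat\bu_1,\dots,\widehat\bu_m,\mathbf 0)$. Multiplying the objective by $-b/\rho$ shows that $\widehat\bu_j$ maximizes
\[
\omega\sqrt k\,\bg_j^\top\bu-\tau\|\bu\|^2\quad\text{over }K_j,\qquad
\tau=\mu b\rho p/m\le2\mu kb^2\le1/8 .
\]
Let $Z_j$ be the sum of $L_j$ over the decoys of list $j$. Let $E_j$ be the event that
\[
1/64\le Z_j/L_j(\bw_j)\le1/2
\quad\text{and}\quad
\bc^\top\bw_j\le1/2\ \text{ for every decoy }\bc\text{ of list }j .
\]
By Lemmas \ref{lem:decoy} and \ref{lem:window}, the first condition has probability at least $c/\sqrt k$. By Hoeffding's inequality, the second fails with probability at most $Me^{-k/8}\le e^{-k/16}$. Thus $\PP(E_j)\ge c'/\sqrt k$.

On $E_j$, the score $\omega\sqrt k\,\bg_j^\top\bw_j$ exceeds the score of every decoy by at least $\log2>4\tau$. So $\widehat\bu_j=\bw_j$ by \eqref{eq:vertex}. The position holding $\widehat\bu_j$ has posterior probability in $[2/3,64/65]$, and every other word in the list has inner product at most $1/2$ with $\widehat\bu_j$. By \eqref{eq:twopoint},
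\[
\EE\var(\bw_j^\top\widehat\bu_j\mid\cF)\ge c/\sqrt k .
\]

\paragraph{All blocks.} With $\bv=\hb/\sqrt p$, we have $\OO=(1-\bth^\top\bv)^2+\|\bv\|^2$. Here $\bv$ is $\cF$-measurable and $|\bth^\top\bv|\le1/2$. On $[-1/2,1/2]$ the map $x\mapsto(1-x)^2$ does not decrease distances. Hence
\[
\EE\var(\OO\mid\cF)\ge\EE\var(\bth^\top\bv\mid\cF)
=\frac{b^2\rho^2}{m^2}\sum_{j=1}^m\EE\var(\bw_j^\top\widehat\bu_j\mid\cF)
\ge\frac c{m\sqrt k}\ge\frac{c\sqrt k}p .
\]
Fix lists for which the conditional expectation is at least this large, and apply \eqref{eq:bayes}. Since $k\asymp n/(1+n\mu)$, the theorem follows. \qed

\subsection{Proof of Theorem \ref{thm:imposs}}

Write $\bA=\sqrt p\,\bX$. We treat the two ranges of $\gamma_0$ together.
\begin{itemize}
\item If $\gamma_0<1$, let $\bPi$ be the orthogonal projection onto $\ker\bA$. Put $\kappa=(1-\gamma_0)/2$ and $R=3+6/(1-\sqrt{\gamma_0})$. Let $\hb_0$ be the least squares solution of smallest norm over the ball of radius $R\sqrt p$.
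\item If $\gamma_0\ge1$, put $\bPi=\bI$, $\kappa=1/8$, $R=2$ and $\hb_0=\mathbf 0$.
\end{itemize}
Set $a=\epsilon/9$ and $m=\lceil an/\log2\rceil+6$. Choose $\epsilon_0$ so that $18a\le\kappa/8$ and $a\gamma_0\le\kappa^2/1024$. Then $m\le p$ for large $n$.

\paragraph{Step 1: the prior.} Let $\bW=(\bw_1,\dots,\bw_m)\in\RR^{p\times m}$. Give $(\bA,\bW)$ the joint density proportional to
\begin{equation}\label{eq:joint}
\exp\Big(-\frac12\|\bA\|_F^2-\frac p2\|\bW\|_F^2-\frac a2\|\bA\bW\|_F^2\Big).
\end{equation}
Generate $\by$ from $\bX$ with independent noise, as in the theorem. Both conditional laws under \eqref{eq:joint} are Gaussian. Given $\bW$, the rows of $\bA$ are i.i.d.\ $N(0,\bS)$, where
\[
\bS=(\bI+a\bW\bW^\top)^{-1}\preceq\bI .
\]
So the data follow the model with $p\bSigma=\bS$. Given $\bA$, the $\bw_j$ are i.i.d.\ $N(0,(p\bI+a\bA^\top\bA)^{-1})$. Their density with respect to $Q=N(0,\bI/p)$ is
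\[
L(\bc)=\det(\bI+a\bA^\top\bA/p)^{1/2}\exp(-a\|\bA\bc\|^2/2).
\]
Place $\bw_j$ in a list with $2^j$ decoys from $Q$, for $j=1,\dots,m$. The joint density of the data, the lists and the true positions depends on the positions only through $\prod_j\exp(-a\|\bA\bw_j\|^2/2)$. Hence, given $\cF$, the positions are independent, with probabilities proportional to $L$ within each list.

\paragraph{Step 2: typical events.} Each of the following has probability tending to one, uniformly in $\bbeta^*$.
\begin{enumerate}
\item[(i)] $\|\bA\|_F^2\le2np$. This follows from $\bS\preceq\bI$. It implies $L\le\exp(a\|\bA\|_F^2/(2p))\le e^{an}$.

\item[(ii)] $\|\bW\|\le3$. Given $\bA$, the columns are i.i.d.\ centered Gaussian with covariance at most $\bI/p$, so Lemma \ref{lem:sv} applies. On this event $\|\bS-\bI\|\le9a=\epsilon$.

\item[(iii)] All words satisfy $\|\bc\|^2\le2$, and all pairs of distinct words satisfy $|\bc^\top\bPi\bc'|\le\kappa/8$. Given $\bA$ and the positions, the words are independent and centered Gaussian with covariances at most $\bI/p$. There are $N\le2^9e^{an}$ words. The failure probability is thus at most $Ne^{-p/8}+2N^2e^{-\kappa^2p/256}$, which tends to zero.

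\item[(iv)] $\|\bPi\bw_j\|^2\ge\kappa$ for all $j$. If $\gamma_0<1$, then $p\|\bPi\bw_j\|^2\sim\chi^2_{p-n}$. If $\gamma_0\ge1$ and (i) holds, at least half the eigenvalues of $\bA^\top\bA$ are at most $4n\le p/a$. Then $2p\|\bw_j\|^2$ stochastically dominates $\chi^2_{\lceil p/2\rceil}$. A union bound applies in both cases.

\item[(v)] $\|\hb_0\|\le(R-2)\sqrt p$. Only $\gamma_0<1$ needs an argument. On (ii) we have $\bS\succeq\bI/2$. By Lemma \ref{lem:sv}, with probability tending to one the $n$th singular value of $\bX$ is at least $(1-\sqrt{\gamma_0})/3$ and $\|\by-\bX\bbeta^*\|\le2\sqrt p$. The minimum-norm interpolator then has norm at most $(R-2)\sqrt p$, and it equals $\hb_0$.
\end{enumerate}

\paragraph{Step 3: an ambiguous word exists.} Condition on a matrix $\bA$ satisfying (i). Let $t$ be the smallest conditional median of $L(\bw_1)$, and let $Z_j$ be the sum of $L$ over the decoys of list $j$. The events
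\[
F_j=\big\{L(\bw_j)\ge t,\quad 32L(\bw_j)\le2^j<64L(\bw_j),\quad 2^{j-2}\le Z_j\le2^{j+2}\big\}
\]
are conditionally independent. Since $t\ge1/2$, each $x\in[t,e^{an}]$ satisfies $32x\le2^j<64x$ for exactly one $j\in\{1,\dots,m\}$. The $\bw_j$ have a common conditional law, so Lemma \ref{lem:decoy} gives
\[
\sum_{j=1}^m\PP(F_j\mid\bA)\ge\frac14\,\PP(L(\bw_1)\ge t\mid\bA)\ge\frac18 .
\]
Therefore some $F_j$ occurs with conditional probability at least $1-e^{-1/8}>0.11$. On $F_j$ we have $8\le Z_j/L(\bw_j)\le256$, so the position of $\bw_j$ has posterior probability in $[1/257,1/9]$.

Call a word $\bc$ \emph{ambiguous} if its position has posterior probability in $[1/257,1/9]$ and $\|\bPi\bc\|^2\ge\kappa$. Let $E$ be the event that (iii) and (v) hold and an ambiguous word exists. Then $E\in\cF$, and for large $n$,
\begin{equation}\label{eq:E}
\PP(E,\ \|\bW\|\le3)\ge1/10 .
\end{equation}
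On $E$, let $\bc$ be the first ambiguous word in a fixed ordering of the positions. Let $j$ be its list, and put $\bu=\bPi\bc$. Off $E$, put $\bu=\mathbf 0$. These choices are $\cF$-measurable.

\paragraph{Step 4: the variance in direction $\bu$ is uncertain.} On $E$, condition on $\cF$ and on the true positions in all lists other than $j$. By Step 1, this leaves the posterior on list $j$ unchanged. Put $\bB=(\bI+a\sum_{l\ne j}\bw_l\bw_l^\top)^{-1}$. Suppose that $\|\bB-\bI\|\le9a$. This event is determined by the conditioning, and it contains $\{\|\bW\|\le3\}$. By the Sherman--Morrison formula,
\[
\bu^\top\bS\bu=\bu^\top\bB\bu-a\,\frac{(\bu^\top\bB\bw_j)^2}{1+a\,\bw_j^\top\bB\bw_j}.
\]
By (iii), $|\bu^\top\bB\bw_j-\bu^\top\bw_j|\le18a\le\kappa/8$, and the denominator lies in $[1,2]$. If $\bw_j=\bc$, the fraction is at least $(7\kappa/8)^2/2$. If $\bw_j$ is any other word of the list, it is at most $(\kappa/4)^2$. These two bounds differ by more than $\kappa^2/4$. Now \eqref{eq:twopoint}, \eqref{eq:E} and the law of total variance give
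\begin{equation}\label{eq:quad}
\EE\var(\bu^\top\bS\bu\mid\cF)\ge c_1\epsilon^2,\qquad c_1=c_1(\gamma_0)>0 .
\end{equation}

\paragraph{Step 5: the rule.} For $q\in\{-1,0,1\}$, the vector $\hb_0+q\sqrt p\,\bu$ has norm at most $R\sqrt p$. If $\gamma_0<1$, it is also a least squares solution, because $\bX\bu=\mathbf 0$. With $\bv=(\hb_0-\bbeta^*)/\sqrt p$, its risk is
\[
\OO_q=1+(\bv+q\bu)^\top\bS(\bv+q\bu).
\]
Since $\OO_1+\OO_{-1}-2\,\OO_0=2\,\bu^\top\bS\bu$, some $q$ satisfies $\var(\OO_q\mid\cF)\ge\frac14\var(\bu^\top\bS\bu\mid\cF)$. Define $\hb$ using the first such $q$. By \eqref{eq:quad}, $\EE\var(\OO\mid\cF)\ge c_1\epsilon^2/4$.

We always have $0\le\OO\le D:=1+(R+1)^2$. By (ii), for large $n$ we can fix the lists so that
\[
\EE[\var(\OO\mid\cF)\mid\text{lists}]-D^2\,\PP(\|\bW\|>3\mid\text{lists})\ge c_1\epsilon^2/8 .
\]
With these lists, $\hb$ is a measurable function of $\cD$ alone. Clipping a risk estimate to $[0,D]$ cannot increase its error. For a clipped estimate, \eqref{eq:bayes} gives
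\[
\sup_{\|p\bSigma-\bI\|\le\epsilon}\EE_{\bSigma}(\hOO-\OO)^2
\ge\EE\big[(\hOO-\OO)^2\,\mathbf 1\{\|\bW\|\le3\}\mid\text{lists}\big]\ge c_1\epsilon^2/8 .
\]
This proves the theorem. \qed

\section{Conclusion}\label{sec:concl}
Over the class B1--B5, the worst-case mean squared error of LO has order $1/(1+n\mu)$, and no risk estimate retains the rate $1/n$ as $\mu\to0$. When least squares has many solutions and the covariance is unknown, the risk of some solution has no uniformly consistent estimate. A version of the theorem of \cite{ZARM} without the ridge term therefore needs further assumptions on the loss, the noise or the constraint set, and it must specify how ties are broken.

Two questions remain. We have not determined the error of the best risk estimate under B1--B5 for small $\mu>0$; it lies between the orders in Theorems \ref{thm:all} and \ref{thm:lo}(a). Also, our examples use exponentially large sets of codewords. They do not show that LO fails for the generalized LASSO or the nuclear norm, and we do not know whether Theorem \ref{thm:imposs} holds for a rule computable in polynomial time.

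\begin{thebibliography}{99}
\small
\bibitem{Bellec} P.~C. Bellec. Simultaneous analysis of approximate leave-one-out cross-validation and mean-field inference II: General convex penalties. arXiv:2611.21877.
\bibitem{BE} O. Bousquet and A. Elisseeff. Stability and generalization. \emph{J. Mach. Learn. Res.} 2, 2002.
\bibitem{Chatterjee} S. Chatterjee. \emph{Superconcentration and Related Topics}. Springer, 2014.
\bibitem{DS} K.~R. Davidson and S.~J. Szarek. Local operator theory, random matrices and Banach spaces. In \emph{Handbook of the Geometry of Banach Spaces I}, 2001.
\bibitem{Derrida} B. Derrida. Random-energy model: an exactly solvable model of disordered systems. \emph{Phys. Rev. B} 24, 1981.
\bibitem{Elder} S. Elder. Challenges in Bayesian adaptive data analysis. arXiv:1604.02492.
\bibitem{Fan} K. Fan. Minimax theorems. \emph{Proc. Natl. Acad. Sci. USA} 39, 1953.
\bibitem{GWSV} D. Guo, Y. Wu, S. Shamai and S. Verd\'u. Estimation in Gaussian noise: properties of the minimum mean-square error. \emph{IEEE Trans. Inf. Theory} 57, 2011.
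\bibitem{Hinton} G.~E. Hinton. Training products of experts by minimizing contrastive divergence. \emph{Neural Comput.} 14, 2002.
\bibitem{KLVV} R. Kumar, D. Lokshtanov, S. Vassilvitskii and A. Vattani. Near-optimal bounds for cross-validation via loss stability. \emph{ICML}, 2013.
\bibitem{LB} Y. Luo and R.~F. Barber. The limits of assumption-free tests for algorithm performance. arXiv:2402.07388.
\bibitem{NUW} I. Nachum, R. Urbanke and T. Weinberger. Minimax limits of $k$-fold cross-validation via majority. arXiv:2605.25859.
\bibitem{Nelson} E. Nelson. The free Markoff field. \emph{J. Funct. Anal.} 12, 1973.
\bibitem{Pintelas} E. Pintelas. The variance of cross-validation in the proportional regime: exact laws and critical learners. arXiv:2612.41595.
\bibitem{PV} Y. Plan and R. Vershynin. Robust 1-bit compressed sensing and sparse logistic regression: a convex programming approach. \emph{IEEE Trans. Inf. Theory} 59, 2013.
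\bibitem{PPV} Y. Polyanskiy, H.~V. Poor and S. Verd\'u. Channel coding rate in the finite blocklength regime. \emph{IEEE Trans. Inf. Theory} 56, 2010.
\bibitem{RZM} K. Rahnama Rad, W. Zhou and A. Maleki. Error bounds in estimating the out-of-sample prediction error using leave-one-out cross validation in high-dimensions. \emph{AISTATS}, 2020.
\bibitem{ZARM} H. Zou, A. Auddy, K. Rahnama Rad and A. Maleki. Theoretical analysis of leave-one-out cross validation for non-differentiable penalties under high-dimensional settings. arXiv:2402.08543; \emph{AISTATS}, 2025.
\bibitem{Lasso} \emph{A sharp boundary for cross-validated lasso penalties}. Preprint, arXiv:2612.48699.
\end{thebibliography}

\appendix
\section{Technical Lemmas}
We quote three standard results.

\begin{lemma}[{\cite[Theorem II.13]{DS}}]\label{lem:sv}
Let $d\le N$ and $x>0$. With probability at least $1-2e^{-x^2/2}$, all singular values of an $N\times d$ standard Gaussian matrix lie within $\sqrt d+x$ of $\sqrt N$.
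\end{lemma}

\begin{lemma}[Hypercontractivity for indicators, \cite{Nelson}]\label{lem:hyper}
Let $\bg,\bg'$ be jointly Gaussian standard vectors with $\EE\bg'\bg^\top=r\bI$, where $0\le r\le1$. For every Borel set $A$,
\[
\PP(\bg\in A,\ \bg'\in A)\le\PP(\bg\in A)^{2/(1+r)} .
\]
\end{lemma}

\begin{lemma}[\cite{Fan}]\label{lem:fan}
Let $\mathcal X$ be a compact convex set in a Hausdorff topological vector space, and let $\mathcal Y$ be a convex set. Suppose that $F:\mathcal X\times\mathcal Y\to\RR$ is convex and lower semicontinuous in its first argument, and concave in its second. Then $\min_{\mathcal X}\sup_{\mathcal Y}F=\sup_{\mathcal Y}\min_{\mathcal X}F$.
\end{lemma}

\section{Detailed Proofs}

\subsection{Proof of Lemma \ref{lem:poly}}

\paragraph{The code.} We use the Gilbert--Varshamov construction. Consider the subgroups of $\{\pm1\}^k$ that contain $(-1,\dots,-1)$ and have minimum Hamming distance at least $k/4$. Take a maximal one. Every sign vector is at distance less than $k/4$ from it, since otherwise that vector could be adjoined. By Hoeffding's inequality, the subgroup has at least $e^{k/8}$ elements. Let $\cC$ be this subgroup scaled by $k^{-1/2}$. Then $\cC=-\cC$, and distinct words have inner product at most $1/2$.

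Let $\bg\sim N(0,\bI_k)$. Put $\Psi(\bg)=\max_{\bc\in\cC}\bg^\top\bc$, let $\bc(\bg)$ be the maximizer, and let $\Delta(\bg)$ be the gap between the two largest scores. Note that $\EE\Psi(\bg)\le\sqrt k$. By the group symmetry, each cell $A_{\bc}=\{\bg:\bc(\bg)=\bc,\ \Delta(\bg)>0\}$ has Gaussian measure $1/|\cC|$.

\paragraph{The gap.} Put $h=1/(100\sqrt k)$, so that $h\ge4\tau$. The translate $A_{\bc}+2h\bc$ lies in $A_{\bc}\cap\{\Delta>h\}$. Summing the Gaussian measures of these translates gives
\[
\PP(\Delta(\bg)>h)\ge\EE e^{-2h\Psi(\bg)-2h^2}\ge1-2h\sqrt k-2h^2\ge0.97 .
\]
On this event $\bu_\tau(\bg)=\bc(\bg)$, by \eqref{eq:vertex}.

\paragraph{Two correlations.} For $\bg,\bg'$ as in Lemma \ref{lem:hyper}, put $\Gamma(r)=\EE\,\bu_\tau(\bg)^\top\bu_\tau(\bg')$. Let $\bu_\tau=\sum_{d\ge0}\bu^{(d)}$ be the Hermite decomposition. Then $\Gamma(r)=\sum_dr^d\,\EE\|\bu^{(d)}(\bg)\|^2$, so $\Gamma$ is convex on $[0,1]$.

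At $r_0=1-32/k$, summing Lemma \ref{lem:hyper} over the cells gives
\[
\PP(\bc(\bg)=\bc(\bg'))\le|\cC|^{-(1-r_0)/(1+r_0)}\le e^{-2}.
\]
Hence $\Gamma(r_0)\le\frac12+\frac12(0.06+e^{-2})<0.6$.

At $r_1=1-1/(n-1)$, the non-negative variable $\Psi(\bg')-\bc(\bg)^\top\bg'$ has mean $(1-r_1)\EE\Psi(\bg)\le\sqrt k/(n-1)$. It exceeds $h$ whenever $\Delta(\bg')>h$ and $\bc(\bg)\ne\bc(\bg')$. By Markov's inequality, this happens with probability at most $100k/(n-1)\le0.01$. So $\bu_\tau(\bg)$ and $\bu_\tau(\bg')$ are the same unit vector with probability at least $0.93$, and $\Gamma(r_1)\ge0.86$. By convexity,
\begin{equation}\label{eq:slope}
\Gamma'(r_1)\ge\frac{\Gamma(r_1)-\Gamma(r_0)}{r_1-r_0}\ge\frac k{128}.
\end{equation}

\paragraph{The covariance.} Put $\bg_0=(n-1)^{-1/2}\sum_{l\ge3}\bxi_l$, and define $\bar\bu(\bz)=\EE\,\bu_\tau(\bz+\bxi_1/\sqrt{n-1})$. Differentiating the Gaussian kernel gives
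\[
\bM:=\EE[\bu_\tau(\bg_2)\,\bxi_1^\top\mid\bg_0]=\nabla\bar\bu(\bg_0)/\sqrt{n-1}.
\]
Almost everywhere, $\bu_\tau$ is the gradient of the convex Lipschitz function $\bz\mapsto\max_{\bu\in K}\{\bz^\top\bu-\tau\|\bu\|^2\}$. So $\nabla\bar\bu$ is a Hessian, and $\bM$ is symmetric. Given $\bg_0$, the vector $\bg_1$ depends only on $\bxi_2$, and $\bg_2$ only on $\bxi_1$. Therefore
\[
\EE\big[\bxi_1^\top\bu_\tau(\bg_1)\ \bxi_2^\top\bu_\tau(\bg_2)\big]
=\EE\tr(\bM^2)=\frac{\EE\|\nabla\bar\bu(\bg_0)\|_F^2}{n-1}=\frac{\Gamma'(r_1)}{n-1}.
\]
For the last equality, note that $\bg_0$ has the law of $\sqrt{r_1}\,\bg$ and $\bar\bu(\sqrt{r_1}\,\bg)=\sum_dr_1^{d/2}\bu^{(d)}(\bg)$. This gives $r_1\EE\|\nabla\bar\bu(\bg_0)\|_F^2=\sum_dd\,r_1^d\,\EE\|\bu^{(d)}(\bg)\|^2$.

The square in the lemma has $n(n-1)$ such cross terms, and its diagonal terms are non-negative. Its expectation is thus at least $\Gamma'(r_1)/n$. Now apply \eqref{eq:slope}. \qed

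\subsection{Proof of Lemma \ref{lem:decoy}}
Put $L'=L\,\mathbf 1\{L\le t\}$. Then $t\ge\EE_QL'=P(L\le t)\ge1/2$, and $\EE_Q(L')^2\le t$. By Chebyshev's inequality, $\sum_lL'(\bc_l)<M/4$ has probability at most $16t/M\le1/2$. By Markov's inequality, $\sum_lL(\bc_l)>4M$ has probability at most $1/4$. Since $L\ge L'$, the lemma follows. \qed

\subsection{Proof of Lemma \ref{lem:window}}
The blocks are identically distributed, so we drop the index $j$. Put $\omega_0=b\sqrt{n/(mk)}$. Then $b^2\gamma_0\le\omega_0^2\le1/32$. Since $\EE(\|\by\|-\sqrt n)^2\le2$, we also have $\EE(\omega-\omega_0)^2\le2b^2/k$.

Given $\by$, the variable $\log L(\bw)$ is a sum of $k$ independent copies of $f(\omega^2+\omega Z)$, where $Z\sim N(0,1)$ and $f(x)=x-\log\cosh x$. The function $f$ is $2$-Lipschitz and $f(x)\le x$. So the mean $I(\omega)$ of a summand is locally Lipschitz with $I(\omega)\le\omega^2$, and its variance is at most $4\omega^2$. By Chebyshev's inequality,
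\begin{equation}\label{eq:win}
\PP\big(|\log L(\bw)-kI(\omega_0)|\le C\sqrt k\big)\ge0.9 .
\end{equation}

Let $\bw'$ be a conditionally independent copy of $\bw$ given $\cD$. Given $\by$, the difference
\[
\log L(\bw)-\log L(\bw')=\sum_{l=1}^k\omega g_l\sqrt k\,(w_l-w_l')
\]
is a sum of i.i.d.\ symmetric variables. Each has variance $2\omega^2\EE[g_1^2/\cosh^2(\omega g_1)\mid\by]$. For $\omega\in[\omega_0/2,2\omega_0]$, this variance is bounded below and the third absolute moment is bounded above. By Jensen's inequality and the Berry--Esseen theorem,
\[
\PP(t\le L(\bw)<512t)^2\le\PP\big(|\log L(\bw)-\log L(\bw')|\le\log512\big)\le C/\sqrt k .
\]
As $\PP(L(\bw)\ge t)\ge1/2$, for large $k$ the event in \eqref{eq:win} and the event $\{L(\bw)\ge512t\}$ occur together with probability at least $1/3$.

The range of $L(\bw)$ allowed by \eqref{eq:win} meets $O(\sqrt k)$ intervals $[8M,16M)$ with $M=2^i$, $i\in\mathbb Z$. One of these intervals carries probability at least $c/\sqrt k$ of the joint event. There $M>L(\bw)/16\ge32t\ge16$, so $M$ is an integer. Finally, $M\le\exp(k/32+C\sqrt k)\le e^{k/16}$ for large $k$. \qed

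\subsection{Proof of Corollary \ref{cor:nonneg}}
We first bound the fitted values under the linear loss.

In Section \ref{sec:pf1}, the fit $\widehat\bv_J$ on a training set $J$ has norm at most $1$ and depends only on the average $\bar\bxi_J$. For $l\in J$, the vector $\bxi_l-\bar\bxi_J$ is independent of $\bar\bxi_J$ and is centered Gaussian with covariance at most $\bI$. For $|J|\ge n-1$, we have $\|\bar\bxi_J\|\le C$ except with exponentially small probability. So, with probability at least $1-n^{-4}$,
\begin{equation}\label{eq:fitted}
|\bxi_l^\top\widehat\bv_J|+|\bx_l^\top\bbeta^*|\le C_1\sqrt{\log n}
\qquad\text{for all }|J|\ge n-1\text{ and }l\in J .
\end{equation}
In each model of Section \ref{sec:pf2}, $\hb$ is a function of $(\by,\bg)$. Given $(\by,\bg)$, the vector $\sqrt p\,\bx_l-y_l\bg/\|\by\|$ is centered Gaussian with covariance at most $\bI$. Also $\|\bg\|/\|\by\|\le C$ except with exponentially small probability. Hence $\max_l|y_l\bx_l^\top\hb|\le C_0\log n$ with probability at least $1-n^{-4}$. We take $C_0\ge C_1$.

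(a) We have $\psi(t)\ge\frac32-t$, with equality for $t\le1$. So the objective with loss $\psi(yz/T)$ and ridge parameter $\mu$ is at least a constant plus $1/T$ times the objective with linear loss and ridge parameter $T\mu$. On the events above, equality holds at the unique minimizer of the latter. The two problems then have the same unique minimizer.

Since $\OO$ is bounded and $\EE\,\LO^4\le C$, the exceptional event changes the mean squared errors by $O(n^{-2})$, once risk estimates are clipped to the range of $\OO$. This is negligible, because the lower bounds are at least $c/n$.

(b) Use $\bbeta^*$ and $\bTheta$ from Section \ref{sec:pf1}, with $\nu=0$, $k=\lfloor\delta n\rfloor$ and $\rho=1/(C_1\sqrt{\log n})$. Now let $\bxi_i$ consist of the first $mk$ coordinates of $\varepsilon_i\sqrt p\,\bx_i$. The residual of observation $i$ at $\bv$ is $\varepsilon_i(2-\rho\,\bxi_i^\top\bv)$. Its Huber loss is at least $\frac32-\rho\,\bxi_i^\top\bv$, with equality if $\rho\,\bxi_i^\top\bv\le1$. On the event \eqref{eq:fitted}, all fits therefore agree with those for the linear loss, and
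\[
\LO-\OO=-4\rho U+\rho^2V .
\]
Section \ref{sec:pf1} gives $\EE U^2\ge c$ and $\EE V^2\le C$. Hence $\EE(\LO-\OO)^2\ge c\rho^2-O(n^{-2})\ge c'/\log n$ for large $n$. \qed

\subsection{Proof of Proposition \ref{prop:known}}
Put $\bA=\bX\bSigma^{-1/2}$, $\bth=\bSigma^{1/2}\bbeta^*$ and $\bv=\bSigma^{1/2}\hb$. Then $\OO=\EE y_0^2-2\bth^\top\bv+\|\bv\|^2$. The last term is observed, and $\|\by\|^2/n$ estimates the first with mean squared error $O(1/n)$. It remains to estimate $\bth^\top\bv$.

Consider the estimates bounded by $R^2$ in absolute value. They form a convex, weakly compact subset of $L^2(P_0)$, where $P_0$ is any one of the models. The models are mutually absolutely continuous, so each mean squared error is norm-continuous on this set. Being convex, it is also weakly lower semicontinuous. By Lemma \ref{lem:fan}, it suffices to show that
\begin{equation}\label{eq:post}
\EE\var(\bth^\top\bv\mid\cD)\le Cn^{-1/4}
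\end{equation}
for every finitely supported prior on $(\bth,\sigma)$.

Let $\bar\bth(\bA,\by)$ be the posterior mean. It is smooth, and its derivatives grow at most polynomially. We first bound its gradient, by an analogue of the formula for the derivative of the minimum mean squared error \cite{GWSV}. Let $\cL=\Delta_{\bA}-\langle\bA,\nabla_{\bA}\rangle$ be the Ornstein--Uhlenbeck operator in $\bA$, with $\by$ held fixed. For $f=\|\bar\bth-\bth\|^2$,
\[
\cL f=2(\bar\bth-\bth)^\top\cL\bar\bth+2\|\nabla_{\bA}\bar\bth\|_F^2 .
\]
The first term has mean zero given $\cD$. Put $\be=\by-\bA\bth$ and $q=\exp(-\|\be\|^2/(2\sigma^2))$. Since $\cL$ is self-adjoint for the Gaussian law of $\bA$,
\[
2\,\EE\|\nabla_{\bA}\bar\bth\|_F^2=\EE\Big[f\,\frac{\cL q}{q}\Big],\qquad
\frac{\cL q}q=\frac{\|\bth\|^2}{\sigma^2}\Big(\frac{\|\be\|^2}{\sigma^2}-n\Big)-\frac{\be^\top\bA\bth}{\sigma^2}.
\]
The last expression has $L^2$ norm at most $C\sqrt n$, and $f\le4R^2$. Hence $\EE\|\nabla_{\bA}\bar\bth\|_F^2\le C\sqrt n$.

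Now hold $\bv$ fixed and differentiate $\bv^\top\bar\bth$ with respect to $\bA$ in the direction $\by\bv^\top$. Since $\nabla_{\bA}\log q=\be\bth^\top/\sigma^2$, this derivative equals
\[
\cov\big(\bv^\top\bth,\ H\,\bv^\top\bth\mid\cD\big),\qquad H=\by^\top\be/\sigma^2 .
\]
Its absolute value is at most $R^2\|\by\|\,\|\nabla_{\bA}\bar\bth\|_F$. Writing $H=n+(H-n)$ gives
\[
n\var(\bv^\top\bth\mid\cD)\le R^2\|\by\|\,\|\nabla_{\bA}\bar\bth\|_F+2R^4\,\EE\big[|H-n|\mid\cD\big].
\]
We have $\EE|H-n|\le C\sqrt n$ and $\EE\|\by\|^2\le Cn$. By Cauchy--Schwarz, the right side has expectation at most $Cn^{3/4}$. This proves \eqref{eq:post}. \qed

\end{document}
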